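# Sharp Iteration Bounds for Distributed Model Predictive Consensus with a Truncated Primal–Dual Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Liu, Wang and Duan proved that their distributed model predictive control (MPC) scheme reaches consensus when its primal–dual solver is run to optimality. This paper studies the same scheme with $q$ iterations per prediction time, started from the shifted previous plan.

Suppose first that the multiplier is carried between prediction times. Consider identical agents with Riccati terminal ingredients, near an interior equilibrium, on a bounded-degree graph with algebraic connectivity $\mu_2$. Order $1/\mu_2$ iterations suffice for local stability. If an explicit matrix of the agent has a non-real eigenvalue, every budget between a constant and a multiple of $1/\mu_2$ is unstable. For planar oscillators, the threshold is found with its exact leading constant.

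Suppose instead that the multiplier is reset. Then one iteration gives consensus on every connected graph, under the original terminal and step-size conditions. No other fixed finite budget has this property: for each $q\ge2$, there are six agents that satisfy those conditions and can disagree forever.

## I. Introduction

Consensus of constrained multi-agent systems is often sought by MPC, with the point of agreement treated as a decision variable. Bai, Liu, Wang and Duan [1] recently gave such a scheme for heterogeneous linear agents. They solve the resulting problem by a projected primal–dual method with locally chosen step sizes, and prove asymptotic consensus when the exact optimizer is applied. Each iteration requires an exchange with the neighbors, so an implementation must stop early. The resulting closed loop is left open in [1, Remark 6]. The robust extension [2] also applies the optimizer.

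Existing guarantees for truncated solvers are mainly sufficient conditions. The consensus scheme in [3] uses an increasing number of iterations. For regulation, stability follows from an online stopping test [4], from sufficiently many warm-started iterations [5], [6], or from a contracting optimizer and fast sampling [7], [8]. The case study [9] suggests that a few warm-started iterations can serve large networks. To my knowledge, no lower bound that grows with the network is known for the closed loop considered here.

This paper gives such a bound, matches it, and shows that it depends on how the multiplier is initialized. The primal variables are always started from the shifted previous plan. The contributions are the following.

1. With the multiplier carried over, the local stability threshold is $\Theta(1/\mu_2)$ iterations. This holds on bounded-degree graphs for identical agents with Riccati terminal ingredients and an interior equilibrium, provided the matrix $W$ in (7) has a non-real eigenvalue (Theorem 1). The double-integrator model of [1] meets the last condition after an arbitrarily small change of its state weight.
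2. For planar oscillators, the leading constant of this threshold is computed. If they are sampled fast and placed on a long path of $N$ agents, every budget up to a constant times $N^2$ admits a trajectory of the constrained system with permanent disagreement (Theorem 2).
3. With the multiplier reset, as in [1], the consensus theorem of [1] extends to $q=1$ (Theorem 3) and to no other fixed finite $q$ (Theorem 4). The counterexamples exist for arbitrarily small step sizes.

The instability in Theorem 1 is related to the scale fragility of second-order consensus [10], where complex eigenvalues come from a directed graph. Here the graph is undirected, and the second integrator is the multiplier. Theorem 3 builds on the shifted candidate of suboptimal MPC [11] and on soft penalties between artificial targets [12], [13].

**Notation:** $\|v\|_M^2=v^\top Mv$, $\mathscr P_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$, and $\oplus$ is the Minkowski sum. The spectral radius is $\operatorname{sr}$, and $\dagger$ denotes the pseudoinverse. The Laplacian $\mathcal L$ has eigenvalues $0<\mu_2\le\dots\le\mu_N$, and $\tilde{\mathcal L}=\mathcal L\otimes I_n$.

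## II. Preliminaries and Problem Formulation

### A. Problem Statement

The setting is that of [1]. Agent $i\in\{1,\dots,N\}$ obeys

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathcal X_i,\quad u_i(t)\in\mathcal U_i. \tag{1}$$

Here $\mathcal X_i\subseteq\mathbb R^n$ is closed and convex, $\mathcal U_i$ is compact and convex, and $B_i$ has full column rank. Put $D_i=B_i^\dagger(I-A_i)$. Let $\mathcal Z_i\subseteq\mathcal X_i$ be a closed convex set of points with $z=A_iz+B_iD_iz$ and $D_iz\in\mathcal U_i$.

A plan $\mathbf u_i=(u_i(0),\dots,u_i(\mathcal T-1))$ generates predictions $x_i(l)$ from the current state $x_i$. With $Q_i,R_i,P_i>0$, its cost relative to a target $z_i$ is

$$J_i=\sum_{l=0}^{\mathcal T-1}\Big(\|x_i(l)-z_i\|_{Q_i}^2+\|u_i(l)-D_iz_i\|_{R_i}^2\Big)+\|x_i(\mathcal T)-z_i\|_{P_i}^2. \tag{2}$$

Let $\tilde{\mathcal U}_i(x_i)$ contain the plans that satisfy (1) and end in a closed convex terminal set $\mathcal X_{i\mathcal T}\subseteq\mathcal X_i$. Stack the plans and targets into $\mathbf U$ and $\mathbf Z$, and write $\xi=(\mathbf U,\mathbf Z)$.

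**Problem 1.** Minimize $\mathbf J=\sum_iJ_i$ subject to $\mathbf u_i\in\tilde{\mathcal U}_i(x_i)$, $z_i\in\mathcal Z_i$ and $\tilde{\mathcal L}\mathbf Z=0$.

The solver of [1] uses its multiplier $\mathbf\Lambda$ only through $\mathbf Y=\tilde{\mathcal L}\mathbf\Lambda$. For $\rho>0$, it reads

$$\begin{aligned}
\mathbf u_i^{j+1}&=\mathscr P_{\tilde{\mathcal U}_i(x_i)}\big\{\mathbf u_i^j-g_{u_i}\nabla_{\mathbf u_i}J_i(\mathbf u_i^j,z_i^j)\big\},\\
z_i^{j+1}&=\mathscr P_{\mathcal Z_i}\big\{z_i^j-g_{z_i}\big[\nabla_{z_i}J_i(\mathbf u_i^j,z_i^j)+y_i^j+\rho(\tilde{\mathcal L}\mathbf Z^j)_i\big]\big\},\\
\mathbf Y^{j+1}&=\mathbf Y^j+\rho\tilde{\mathcal L}\mathbf Z^{j+1}.
\end{aligned} \tag{3}$$

Let $\ell_i$ be the Lipschitz constant of $\nabla J_i$, and let $\Delta t\le\mathcal T$ be the control period. The next assumption collects the conditions of [1, Theorems 1 and 2].

**Assumption 1.** The graph is undirected and connected, and $\bigcap_i\operatorname{ri}\mathcal Z_i\ne\emptyset$. There are gains $K_i$ such that, with $F_i=A_i+B_iK_i$,

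$$\sum_{l=0}^{\Delta t-1}(F_i^l)^\top(Q_i+K_i^\top R_iK_i)F_i^l+(F_i^{\Delta t})^\top P_iF_i^{\Delta t}\le P_i, \tag{4a}$$

$$K_i\mathcal X_{i\mathcal T}\oplus(D_i-K_i)\mathcal Z_i\subseteq\mathcal U_i,\qquad F_i\mathcal X_{i\mathcal T}\oplus(I-F_i)\mathcal Z_i\subseteq\mathcal X_{i\mathcal T}. \tag{4b}$$

The step sizes satisfy

$$g_{u_i}^{-1}>\ell_i,\qquad g_{z_i}^{-1}>\ell_i+2\rho\mathcal L_{ii}. \tag{4c}$$

Let $G$ be the diagonal matrix of step sizes. Since $\mathcal L\le2\operatorname{diag}(\mathcal L_{ii})$, condition (4c) gives
$$\mathcal M:=G^{-1}-\operatorname{diag}(0,\rho\tilde{\mathcal L})>\nabla^2\mathbf J>0.$$

### B. MPC with a Truncated Solver

**Algorithm 1 (budget $q\ge1$).** At each prediction time:

1. Perform $q$ iterations of (3) from the stored $(\mathbf U^0,\mathbf Z^0,\mathbf Y^0)$.
2. Apply the first $\Delta t$ inputs of each $\mathbf u_i^q$.
3. Store $\mathbf Z^q$ as the next $\mathbf Z^0$. Form the next $\mathbf u_i^0$ by deleting the applied inputs and appending $\Delta t$ steps of the law $u=K_i(x-z_i^q)+D_iz_i^q$.
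4. Take the next $\mathbf Y^0$ to be $0$ (*reset* version) or $\mathbf Y^q$ (*carried* version).

Algorithm 2 of [1] resets the multiplier and leaves the primal initialization free. Carrying the multiplier is the usual real-time warm start [5], [7].

A closed-loop state $(x,\mathbf U^0,\mathbf Z^0,\mathbf Y^0)$ is *admissible* if $\mathbf u_i^0\in\tilde{\mathcal U}_i(x_i)$, $z_i^0\in\mathcal Z_i$ and $\mathbf Y^0\in\tilde{\mathcal L}\prod_i\operatorname{span}\mathcal Z_i$. The reset version also requires $\mathbf Y^0=0$. Whenever Problem 1 is feasible, local projections produce an admissible state.

Condition (4b) does not require the targets to agree. Hence admissibility, and with it the constraints in (1), is preserved for every $q$. Only consensus is in question.

### C. Planar Oscillators

The sharp results use the following agents, with $\mathbb R^2$ identified with $\mathbb C$.

**Definition 1.** Let $P>0$, $\delta>0$ and $\varphi=\sigma-\mathrm i\nu$ with $\sigma>0$. The *oscillator* $(P,\varphi)$ with sampling period $\delta$ has $\Delta t=1$ and

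$$A=e^{\mathrm i\delta\nu},\quad B=\sqrt{\delta\sigma/P},\quad R=1,\quad Q=\frac{P\delta\sigma}{1+\delta\sigma},\quad F=\frac{A}{1+\delta\sigma}. \tag{5}$$

Its constraint sets are closed disks centered at $0$. The disk $\mathcal Z$ has radius $1$, the disk $\mathcal X_{\mathcal T}\subseteq\mathcal X$ has radius $r_{\mathcal T}\ge|1-F|/(1-|F|)$, and $\mathcal U$ has radius at least $|K|r_{\mathcal T}+|D-K|$. Both step sizes equal $g$.

Here $P$ solves the algebraic Riccati equation and $K=(F-A)/B$ is the LQR gain, as suggested in [1, Remark 7]. Conditions (4a) and (4b) hold.

As $\delta\to0$, one has $1-F=\delta\varphi+O(\delta^2)$. Both $K$ and $D-K=(1-F)/B$ have exact order $\sqrt\delta$, and $\nabla^2J\to\operatorname{diag}(2I,2P)$. Thus, if all degrees are at most $\bar d$, condition (4c) holds for small $\delta$ whenever

$$g^{-1}>2\max\{1,P\}+2\rho\bar d. \tag{6}$$

A *rotating wave* is a closed-loop trajectory from an admissible state such that $x_i(t)=\omega^tx_i(0)$, where $|\omega|=1$ and the $x_i(0)$ are not all equal. Along it, all distances between agents are constant.

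## III. Closed-loop Analysis with a Carried Multiplier

**Assumption 2.** The agents have identical data and step sizes, and $\Delta t=1$. The matrices $P$ and $K$ are the stabilizing Riccati solution and the LQR gain. The origin lies in $\operatorname{int}\mathcal X_{\mathcal T}$, $\operatorname{int}\mathcal U$ and $\operatorname{ri}\mathcal Z$, with $\mathcal Z\neq\{0\}$. All degrees are at most $\bar d$, and (4c) holds with $\bar d$ in place of $\mathcal L_{ii}$.

The closed loop is then linear near the origin. It splits into one matrix $\Phi(q,\mu)$ for each Laplacian eigenvalue $\mu$.

Call $q$ *stable* if $\operatorname{sr}\Phi(q,\mu)<1$ for all $\mu\in\{\mu_2,\dots,\mu_N\}$. Call it *unstable* if $\operatorname{sr}\Phi(q,\mu)>1$ for one of them. For a stable budget, every trajectory starting near the origin converges exponentially to a common equilibrium. For an unstable budget, the set of consensus equilibria of the closed loop is Lyapunov unstable, even if the first multiplier is zero. Appendix II verifies both statements.

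Let the columns of $E$ be an orthonormal basis of $\operatorname{span}\mathcal Z$, and define

$$W=E^\top P(I-F)^{-1}E. \tag{7}$$

**Theorem 1.** *Consider the carried version under Assumptions 1 and 2. The constants below depend only on the agent data, $\mathcal T$, the solver parameters and $\bar d$.*

*(i) There is $c_1$ such that every $q\ge c_1/\mu_2$ is stable.*

*(ii) If $W$ has a non-real eigenvalue, there are $c_0>0$ and $q_0$ such that every $q$ with $q_0\le q\le c_0/\mu_2$ is unstable.*

**Proof.** See Appendix II. ∎

**Remark 1.** If an agent minimizes $J+y^\top z$ exactly for a constant $y$, its target eventually drifts by $-\frac12EW^{-1}E^\top y$ per sample while the constraints are inactive. The multiplier in turn integrates the disagreement. Together they form a double integrator with eigenvalues approximately
$$1\pm\sqrt{-q\rho\mu/(2\lambda)},\qquad\lambda\in\operatorname{spec}W.$$
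A non-real $\lambda$ causes growth of order $\sqrt{q\mu}$, which dominates the damping when $q\mu$ is small.

For an oscillator with $\operatorname{Im}F\ne0$, define

$$\tau^\star=\frac{4P}{\rho}\operatorname{artanh}\frac{1-\sqrt{1-(\operatorname{Im}F)^2}}{1-\operatorname{Re}F}\in(0,\infty). \tag{8}$$

Put $\gamma=\operatorname{sr}(I-g\nabla^2J)<1$, and let $q_0$ be the least positive integer with

$$\frac{\gamma^{q_0}}{1-\gamma^{q_0}}\sqrt{|1-F|^2+1-|F|}<\frac{|\operatorname{Im}F|}{|1-F|}. \tag{9}$$

**Theorem 2.** *Consider the carried version for identical oscillators with $\operatorname{Im}F\ne0$, under Assumptions 1 and 2. For each $\varepsilon\in(0,1)$ there is $\bar\mu>0$, independent of the graph, such that the following statements hold whenever $\mu_2\le\bar\mu$.*

*(i) Every $q\ge(1+\varepsilon)\tau^\star/\mu_2$ is stable.*

*(ii) Every $q$ with $q_0\le q\le(1-\varepsilon)\tau^\star/\mu_2$ is unstable.*

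*(iii) Suppose that (6) holds and $\delta$ is sufficiently small in terms of $P,\varphi,\mathcal T,g,\rho,\bar d$. Then $q_0=1$. If the graph is also a path, every budget in (ii) admits a rotating wave.*

**Proof.** See Appendix III. ∎

On a path, $\mu_2=4\sin^2(\pi/2N)$. The threshold is therefore $(\tau^\star/\pi^2+o(1))N^2$ iterations at every prediction time.

## IV. Closed-loop Analysis with a Reset Multiplier

Resetting the multiplier removes the need for a budget that grows with the network.

**Theorem 3.** *Under Assumption 1, the reset version with $q=1$ satisfies all constraints and achieves $x_i(t)-x_{i'}(t)\to0$ for all $i,i'$, from every admissible state.*

**Proof.** See Appendix IV. ∎

The conclusion of [1, Theorem 2] thus holds for one iteration and for the exact solution. It fails for each budget in between.

**Theorem 4.** *Fix $q\ge2$, $\mathcal T\ge1$, $\rho>0$ and $P_1,P_2,P_3>0$ with $P_1\ne P_3$. Consider step sizes $g>0$ that satisfy (6) for these three weights with $\bar d=2$. For all but finitely many such $g$, there are $\varphi_1,\varphi_2,\varphi_3$ with positive real parts that have the following property.*

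*Place the oscillators $(P_i,\varphi_i)$ on a six-node path in the order $1,2,3,3,2,1$. For every sufficiently small $\delta$, Assumption 1 holds and the reset version with budget $q$ has a rotating wave.*

**Proof.** See Appendix V. ∎

**Remark 2.** One network can fail for all $q\in\{2,\dots,\bar q\}$. Choose a common $g$ in Theorem 4, and take the product of the $\bar q-1$ examples agent by agent. Iteration (3) decouples over the factors. On this network, $q=1$ still succeeds.

The solver in [1] stops at the first $j\ge1$ for which $|J_i^j-J_i^{j-1}|\le\varepsilon_i$ and $\|(\tilde{\mathcal L}\mathbf Z^j)_i\|\le\vartheta_i$ for all $i$. The preceding results also describe this rule locally.

**Corollary 1.** *Replace the fixed budget by this rule, with any positive tolerances.*

*(i) Under Assumption 1, the reset version reaches exact asymptotic consensus from every admissible state at which $\mathbf J+\frac\rho2\|\mathbf Z\|^2_{\tilde{\mathcal L}}$ is sufficiently small.*

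*(ii) For the oscillators of Theorem 2(iii) and sufficiently small $\mu_2$, the carried version is Lyapunov unstable, however small the tolerances are.*

**Proof.** See Appendix IV. ∎

## V. Examples

### A. Oscillator Networks

Take $A=\mathrm i$, $B=1/2$, $Q=1/5$ and $R=P=\mathcal T=\rho=1$. Then $F=0.8\,\mathrm i$ and $\tau^\star=2\ln(7/3)$. The eigenvalues of $\nabla^2J$ are approximately $0.242$ and $20.66$, so $g=1/25$ satisfies (4c) on every path. Condition (9) gives $q_0\le120$.

By Theorem 2, the carried version on a long path is unstable from $120$ iterations up to about $0.17N^2$ iterations. By Theorem 3, the same agents reach consensus with one iteration if they discard the multiplier.

### B. Integrator Systems

In complex notation, the planar robots of [1, Section V-B] have
$$A=\begin{bmatrix}1&\delta\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\\delta/m\end{bmatrix},\qquad E=\begin{bmatrix}1\\0\end{bmatrix}.$$
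Let $R>0$ be scalar and $Q>0$ Hermitian. The LQR gain is a nonzero multiple of $(P_{21},\,\delta P_{21}+P_{22})$. The equation $(I-F)e=E$ reads $e_2=-1/\delta$ and $Ke=0$. It is solvable and $P_{22}>0$, so $P_{21}\ne0$ and
$$W=P_{11}+\frac{\det P}{\delta P_{21}}.$$

If $W$ is real, then $P$ is real, and the Riccati equation makes $Q$ real. Hence Theorem 1(ii) applies to identical robots satisfying Assumptions 1 and 2 whenever $Q_{12}\notin\mathbb R$. This means that the stage cost contains a nonzero multiple, however small, of $p_xv_y-p_yv_x$ in the error coordinates. For the diagonal weights simulated in [1], $W$ is real and no lower bound is claimed.

## VI. Conclusion

With a shifted primal start and a reset multiplier, the exact solution in [1] can be replaced by one iteration, and in general by no other fixed number. With a carried multiplier, identical agents satisfying Assumption 2 and the condition on $W$ have a local stability threshold of order $1/\mu_2$. These bounds concern iteration (3), and other solvers may behave differently.

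## Appendix I: Auxiliary Lemmas

The first lemma is a quadratic form of the main inequality in [1, Appendix II].

**Lemma 1.** *Assume (4c), $x=0$, $0\in\tilde{\mathcal U}_i(0)$, $0\in\mathcal Z_i$ and $\mathbf Y^0\in\operatorname{im}\tilde{\mathcal L}$. Along (3), the energy $\mathcal E=\|\xi\|^2_{\mathcal M}+\rho^{-1}\|\mathbf Y\|^2_{\tilde{\mathcal L}^\dagger}$ satisfies*

$$\mathcal E^{j+1}\le\mathcal E^j-2\mathbf J^j-2\mathbf J^{j+1}. \tag{10}$$

*Under Assumption 2, the same holds for the linear iteration with $\tilde{\mathcal L}$ replaced by any $\mu\in(0,2\bar d]$.*

**Proof.** Put $\Delta=\xi^{j+1}-\xi^j$. The projection inequality with comparison point $0$ gives
$$\langle\xi^{j+1},\mathcal M\Delta\rangle+\langle\xi^{j+1},\nabla\mathbf J(\xi^j)\rangle+\langle\mathbf Z^{j+1},\mathbf Y^{j+1}\rangle\le0.$$
At $x=0$ the cost is a quadratic form, so the second term equals $\mathbf J^{j+1}+\mathbf J^j-\mathbf J(\Delta)$. The third equals $\rho^{-1}\langle\mathbf Y^{j+1}-\mathbf Y^j,\tilde{\mathcal L}^\dagger\mathbf Y^{j+1}\rangle$. Apply $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ to the first and third terms, and use $\|\Delta\|^2_{\mathcal M}\ge2\mathbf J(\Delta)$. ∎

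The second lemma is a standard two-time-scale reduction; compare [14].

**Lemma 2.** *Consider matrices $\begin{bmatrix}I+hM_{11}&hM_{12}\\M_{21}&M_{22}\end{bmatrix}$ along a sequence with $h\to0^+$ and $M_{ab}\to\bar M_{ab}$, where $I-\bar M_{22}$ is invertible. Suppose that the reduced matrix*
$$\bar M=\bar M_{11}+\bar M_{12}(I-\bar M_{22})^{-1}\bar M_{21}$$
*has an eigenvalue $s_0$ with positive real part. Then the spectral radius eventually exceeds $1$.*

**Proof.** Evaluate the characteristic determinant at $1+hs$ and divide the first block row by $h$. The result converges locally uniformly to $\det(I-\bar M_{22})\det(sI-\bar M)$. By Hurwitz's theorem, there is an eigenvalue $1+h(s_0+o(1))$. ∎

The third lemma passes from local instability to a trajectory of the constrained system. Its proof is an index argument of the kind used in equivariant degree theory [15]. On a path, call a closed-loop state $\chi$ *antisymmetric* if $\chi_{N+1-i}=-\chi_i$.

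**Lemma 3.** *Fix $\mathcal T,g,\rho$ and finitely many oscillator types satisfying (6) with $\bar d=2$. For all sufficiently small $\delta$, the following holds for every $N$, every $q$ and both versions of Algorithm 1. Let agents $i$ and $N+1-i$ of a path have the same data. If the linear closed loop on antisymmetric states has spectral radius greater than $1$, there is a rotating wave.*

**Proof.** *Step 1: a global map.* Antisymmetric states form an invariant space $\mathbb C^d$, with $\mathbf Y$ omitted in the reset version. The feasible states of agent $i$ form a disk $\mathcal F_i$. Extend the closed-loop map to $\Psi:\mathbb C^d\to\mathbb C^d$ by first projecting $x_i$ onto $\mathcal F_i$. The map $\Psi$ commutes with multiplication by unit complex numbers.

The graph of $\tilde{\mathcal U}_i$ is compact, convex and rotation invariant. Any sequence converging to $x$ in $\mathcal F_i$ can be written as $\alpha_n((1-t_n)x+t_nx_n')$, with $|\alpha_n|=1$, $\alpha_n\to1$, $0\le t_n\to0$ and $x_n'\in\mathcal F_i$. Hence $\tilde{\mathcal U}_i$ is lower as well as upper semicontinuous, and $\Psi$ is continuous.

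*Step 2: an a priori bound.* Suppose that $\Psi(\chi)=\omega\chi$ with $|\omega|\ge1$. The $(x,\mathbf U,\mathbf Z)$ part of $\Psi(\chi)$ lies in the set of admissible triples, which is compact, convex and rotation invariant. The same is then true of $\chi$.

In the carried version, $z_i^{j+1}$ is the projection of $-gy_i^j+O(1)$ onto the unit disk. Thus $\langle y_i^j,z_i^{j+1}\rangle\le-|y_i^j|+O(1)$, and
$$\|\mathbf Y^0\|^2_{\tilde{\mathcal L}^\dagger}\le\|\mathbf Y^q\|^2_{\tilde{\mathcal L}^\dagger}\le\|\mathbf Y^0\|^2_{\tilde{\mathcal L}^\dagger}-2\rho\sum_i|y_i^0|+O(1).$$
The constants do not depend on $\chi$. All such $\chi$ therefore lie in a bounded set.

*Step 3: existence.* Suppose that no $\chi\ne0$ satisfies $\Psi(\chi)=\omega\chi$ with $|\omega|=1$. For $t>0$ and $\|v\|=1$, put
$$a_t(v)=v^*\Psi(tv)/t,\qquad X_t(v)=\Psi(tv)/t-a_t(v)v.$$
These define a function and a tangent vector field on $\mathbb{CP}^{d-1}$. No zero of $X_t$ has $|a_t|=1$. By homotopy invariance, the total index of $X_t$ on $\{|a_t|>1\}$ is independent of $t$. By Step 2, it is zero for large $t$.

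For small $t$, the field is induced by the complex-linear part of $\Psi$. Perturb that matrix slightly to make its eigenvalues simple. The zeros in $\{|a_t|>1\}$ are then its unstable eigenlines. There is at least one, and each has index $+1$ because the field is holomorphic. This is a contradiction.

Hence some admissible $\chi\ne0$ generates the trajectory $\omega^t\chi$ with $|\omega|=1$.

*Step 4: the agents disagree.* Suppose that the $x$ part of $\chi$ vanishes. The input appended by agent $i$ has squared modulus $O(\delta)\|(\mathbf u_i^q,z_i^q)\|^2$. For small $\delta$ this is at most $gJ_i^q$, independently of $N$ and $q$. Since $\mathcal E$ is rotation invariant, (10) gives
$$\mathcal E^0\le\mathcal E^q+\mathbf J^q\le\mathcal E^0-\sum_{j=0}^q\mathbf J^j.$$
Thus every $\xi^j$ is zero. The first $z$ update then forces $\mathbf Y^0=0$, contrary to $\chi\ne0$. So $x$ is nonzero and antisymmetric, and the trajectory is a rotating wave. ∎

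## Appendix II: Proof of Theorem 1

*Step 1: coordinates.* Consider one mode $\mu\in[0,2\bar d]$. Write
$$z=E\zeta,\quad e_l=x(l)-z,\quad s_l=u(l)-Dz-Ke_l,\quad p=(e_0,s_0,\dots,s_{\mathcal T-1}).$$
With $\Sigma=R+B^\top PB$, the Riccati equation gives
$$J=\|p\|^2:=\|e_0\|_P^2+\sum_l\|s_l\|_\Sigma^2.$$
Norms and adjoints on the $p$ space refer to this inner product. Steps 2 and 3 of Algorithm 1 preserve $\zeta$ and send $p$ to
$$Sp=(Fe_0+Bs_0,s_1,\dots,s_{\mathcal T-1},0).$$
The matrix $S$ is Schur. Also $\|S\|\le1$, because the shift removes the first stage cost.

Define
$$P_0=E^\top PE,\quad\Theta=\tfrac\rho2P_0^{-1},\quad\iota w=(Ew,0),\quad\pi p=P_0^{-1}E^\top Pe_0.$$
Put $y=2EP_0w$ and $\bar x=\zeta+\pi p=P_0^{-1}E^\top Px$. Then $(\bar x,w,p)$ are coordinates of the closed-loop state, and $\bar x$ is constant during the iterations.

For fixed $x$, the vector $p$ is affine in $(\mathbf u,\zeta)$. Its linear part $C$ is injective with range $\mathcal V=\{p:e_0\in\operatorname{im}E\}$. Let $\Gamma=I-2CGC^*$, where $G$ now holds the step sizes of one agent. This map is self-adjoint and equals the identity on $\mathcal V^\perp$. On $\mathcal V$ it is similar to $I-G\nabla^2_{(\mathbf u,\zeta)}J$, so its eigenvalues there lie in $(0,1)$. Thus $\Gamma^\infty=\lim_q\Gamma^q$ is the orthogonal projector onto $\mathcal V^\perp$.

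Since $J+y^\top z=\|p-\iota w\|^2+\text{const}$, iteration (3) becomes

$$\begin{aligned}
p^{j+1}&=\Gamma p^j+(I-\Gamma)\iota(w^j+\mu\Theta\zeta^j),\\
w^{j+1}&=w^j+\mu\Theta\zeta^{j+1},\qquad\zeta^j=\bar x-\pi p^j.
\end{aligned} \tag{11}$$

The next closed-loop state is

$$\bar x^+=\bar x-\pi(I-S)p^q,\qquad w^+=w^q,\qquad p^+=Sp^q. \tag{12}$$

For $1\le q\le\infty$, the matrix $S\Gamma^q$ is Schur. Indeed, if $S\Gamma^qp=\omega p$ with $|\omega|\ge1$, then $\|\Gamma^qp\|=\|p\|$. This forces $\Gamma^qp=p$, so $Sp=\omega p$ and $p=0$.

*Step 2: meaning of the two definitions.* In the mode $\mu=0$ one has $w=0$, so $p\to0$ and $\bar x$ converges, both exponentially. For a stable budget, small trajectories therefore stay in the linear region and converge to a common equilibrium.

For $\mu>0$, Lemma 1 with $\xi^0=0$ shows that the $(y,y)$ block of $\Phi(q,\mu)$ has norm at most $1$. An unstable left eigenvector therefore cannot vanish on all states with $y=0$. Hence arbitrarily small states with zero multiplier excite any unstable disagreement mode.

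*Step 3: estimates uniform in $q$.* Put $r=\bar x-w$ and $d=p-\iota w$, so that $\zeta=r-\pi d$. In (11), the $\mathcal V^\perp$ component of $d$ is constant and does not affect the rest. On $r$ and the $\mathcal V$ component of $d$, one iteration acts by
$$M(\mu)=\begin{bmatrix}I-\mu\Theta+O(\mu^2)&O(\mu)\\O(\mu)&\Gamma|_{\mathcal V}+O(\mu)\end{bmatrix}.$$

The diagonal blocks have disjoint spectra at $\mu=0$. For small $\mu$, a similarity of the form $\begin{bmatrix}I&O(\mu)\\O(\mu)&I\end{bmatrix}$ therefore removes the off-diagonal blocks and preserves the displayed form of the diagonal ones.

Compare the $q$th powers of these blocks with $e^{-q\mu\Theta}$ and $\Gamma^q|_{\mathcal V}$ by telescoping. The errors are at most $q(1-c\mu)^{q-1}O(\mu^2)$ and $q\gamma_1^{q-1}O(\mu)$, for some $c>0$ and $\gamma_1<1$. With $\tau=q\mu$, it follows that

$$M(\mu)^q=\operatorname{diag}\big(e^{-\tau\Theta},\Gamma^q|_{\mathcal V}\big)+O(\mu)\quad\text{uniformly in }q. \tag{13}$$

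The similarity changes the upper left block only by $O(\mu^2)$. Since $\mu\le\tau$, that block equals $I-\tau\Theta+O(\tau^2)$ as $\tau\to0$.

For each $\mu\in(0,2\bar d]$, the matrix $M(\mu)$ is Schur. Indeed, it represents the iteration at $x=0$. There Lemma 1 gives $\xi^j\to0$, and the $z$ update then gives $y^j\to0$.

*Step 4: proof of (i).* Take any sequence $(q,\mu)$ with $q\mu\to\infty$, and pass to a subsequence on which $\mu$ converges. Then $M(\mu)^q\to0$. This follows from (13) if $\mu\to0$, and from the Schur property at the limit otherwise.

In the limiting closed loop, $\zeta^q=0$, $s_l^q=0$ and $w^q=\bar x$. Thus $x^+=Fx$, and all other new variables are linear functions of $x$. The limit matrix is Schur, so $\Phi(q,\mu)$ is eventually Schur. If (i) were false, there would be a sequence contradicting this.

*Step 5: proof of (ii).* Take a sequence with $\tau\to0$ and $q\to\bar q\in\mathbb N\cup\{\infty\}$. Put $h=\sqrt\tau$, $w=h\tilde w$ and $p=h\tilde p$. Step 3 and (12) give
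$$\begin{aligned}
\tilde p^q&=\Gamma^{\bar q}\tilde p+(I-\Gamma^{\bar q})\iota\tilde w+o(1),&\tilde p^+&=S\tilde p^q,\\
\tilde w^+&=\tilde w+h\big(\Theta\bar x+o(1)\big),&\bar x^+&=\bar x-h\pi(I-S)\tilde p^q,
\end{aligned}$$
where each $o(1)$ is a linear map of $(\bar x,\tilde w,\tilde p)$. Lemma 2 applies with fast block $S\Gamma^{\bar q}$. The reduced matrix is

$$\begin{bmatrix}0&-V_{\bar q}\\\Theta&0\end{bmatrix},\qquad V_{\bar q}=\pi(I-S)(I-\Gamma^{\bar q}S)^{-1}(I-\Gamma^{\bar q})\iota. \tag{14}$$

Its eigenvalues are the square roots, with both signs, of those of $-V_{\bar q}\Theta$. If $V_{\bar q}\Theta$ has a non-real eigenvalue, then $\operatorname{sr}\Phi(q,\mu)>1$ eventually.

To compute $V_\infty$, let $\hat p=\Gamma^\infty S\hat p+\iota w$. Since $\mathcal V^\perp=\{(e,0):E^\top Pe=0\}$, one has $\hat p=(e,0)$ with $E^\top Pe=P_0w$. Moreover $(I-S)\hat p\in\mathcal V$, so $(I-F)e=EV_\infty w$. Hence $WV_\infty=P_0$, that is,
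$$V_\infty\Theta=\tfrac\rho2W^{-1}.$$

If (ii) were false, there would be a sequence with $q\to\infty$, $q\mu_2\to0$ and $\operatorname{sr}\Phi(q,\mu_2)\le1$. This has just been excluded. ∎

## Appendix III: Proof of Theorem 2

Use the notation of Appendix II. Now $\mathcal V$ is the whole space, $\bar x=x$, $\Theta=\rho/(2P)$ and $\|\Gamma\|=\gamma$. If (i) or (ii) fails, there is a sequence of offending pairs $(q,\mu)$ on graphs with $\mu_2\to0$. In (ii), take $\mu=\mu_2$. Pass to a subsequence on which $q\mu\to\tau\in[0,\infty]$ and $q\to\bar q\in\mathbb N\cup\{\infty\}$. The case $\tau=\infty$ is excluded by Step 4 above.

*The case $0<\tau<\infty$.* Here $\mu\to0$ and $q\to\infty$. Put $\beta=e^{-\tau\Theta}$. By (12) and (13), the limiting closed loop is
$$w^+=\beta w+(1-\beta)x,\qquad x^+=x-(1-F)w^+,\qquad p^+=S\iota w^+.$$
Its nonzero eigenvalues solve
$$\omega+\beta/\omega=1+\beta-(1-\beta)(1-F).$$

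The map $\omega\mapsto\omega+\beta/\omega$ sends the unit circle to the ellipse with semi-axes $1+\beta$ and $1-\beta$. It sends the exterior of the circle onto the exterior of the ellipse. The spectral radius is therefore below or above $1$ according as
$$\Big(1-\tfrac{1-\beta}{1+\beta}(1-\operatorname{Re}F)\Big)^2+(\operatorname{Im}F)^2$$
is below or above $1$. The expression in parentheses exceeds $\operatorname{Re}F>-\sqrt{1-(\operatorname{Im}F)^2}$. Since $\frac{1-\beta}{1+\beta}=\tanh\frac{\rho\tau}{4P}$, the limit is stable for $\tau>\tau^\star$ and unstable for $\tau<\tau^\star$. This excludes the case.

*The case $\tau=0$.* This arises only in (ii), so $\bar q\ge q_0$. Since $(I-S)\iota=(1-F)\iota$, formula (14) can be written as
$$V_{\bar q}=(1-F)\big[1-\pi(I-S)(I-\Gamma^{\bar q}S)^{-1}\Gamma^{\bar q}\iota\big].$$
Here $\pi(I-S)p=(1-F)e_0-Bs_0$, $\|\iota\|=\sqrt P$ and $PB^2/\Sigma=1-|F|$. The subtracted term is thus bounded in modulus by the left side of (9). Hence
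$$|V_{\bar q}-(1-F)|<|\operatorname{Im}F|,$$
so $V_{\bar q}$ is non-real. Step 5 above gives instability. This proves (i) and (ii).

*Proof of (iii).* As $\delta\to0$, $\gamma$ stays bounded away from $1$. The left side of (9) at $q_0=1$ is then $O(\sqrt\delta)$, whereas the right side tends to $|\nu|/|\varphi|>0$. Thus $q_0=1$.

On a path, the eigenvector of $\mu_2$ has entries $\cos(\pi(i-\frac12)/N)$ and is antisymmetric. The instability in (ii) was proved for this mode, so Lemma 3 applies. ∎

## Appendix IV: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Let $\xi_k^0$ and $\xi_k$ be the initial and final iterates at the $k$th prediction time, and put $\Delta_k=\xi_k-\xi_k^0$. Since $\mathbf Y^0=0$, the iteration is a projected gradient step on
$$V=\mathbf J+\tfrac\rho2\|\mathbf Z\|^2_{\tilde{\mathcal L}}.$$
It starts at a point satisfying the local constraints, and $\nabla^2V<G^{-1}$. Hence it decreases $V$ by at least $\frac12\|\Delta_k\|^2_{G^{-1}}$. The shift preserves $\mathbf Z$ and, by (4a), does not increase $\mathbf J$. Thus $V$ is nonincreasing and $(\Delta_k)$ is square summable.

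Let $\mathbf e_k$ collect all the errors appearing in (2) at $\xi_k$. Then
$$\mathbf e_{k+1}=\mathsf S\mathbf e_k+O(\|\Delta_{k+1}\|),$$
where $\mathsf S$ represents the shift. This matrix is block triangular. Its block on the stage errors is nilpotent, and its blocks on the terminal errors are $F_i^{\Delta t}$, which are Schur by (4a). Therefore $(\mathbf e_k)$ is square summable. It follows that $\mathbf J\to0$ and that $\nabla\mathbf J(\xi_k^0)$ is square summable.

Take $\bar z\in\bigcap_i\mathcal Z_i$ and $\bar{\mathbf Z}=\mathbf 1\otimes\bar z$. The projection inequality for the $z$ update gives
$$\rho\|\mathbf Z_k\|^2_{\tilde{\mathcal L}}\le a_k\|\mathbf Z_k-\bar{\mathbf Z}\|,\qquad a_k=\|\nabla\mathbf J(\xi_k^0)+\mathcal M\Delta_k\|.$$
The sequence $(a_k)$ is square summable, so $\liminf\sqrt k\,a_k=0$. The increments of $\mathbf Z_k$ are square summable, so $\|\mathbf Z_k-\bar{\mathbf Z}\|=O(\sqrt k)$. Hence $\liminf V=0$, and monotonicity gives $V\to0$.

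By connectivity, the targets agree asymptotically. The applied state errors are entries of $\mathbf e_k$ and tend to zero, which proves consensus. ∎

**Proof of Corollary 1.** After one reset iteration, $|J_i^1-J_i^0|\le V$ and $\|\tilde{\mathcal L}\mathbf Z^1\|^2\le2\mu_NV/\rho$, where $V$ is the value before the iteration. If the initial $V$ is small, the rule stops at $j=1$. By monotonicity of $V$, it does so at every later time, and Theorem 3 gives (i).

In the carried version, the rule stops at $j=1$ throughout a neighborhood of the origin. There the closed loop coincides with that for $q=1$, which is unstable by Theorem 2. ∎

## Appendix V: Proof of Theorem 4

By Lemma 3, it suffices to prove linear instability on antisymmetric states. These are determined by the first three agents. Put
$$H=2\operatorname{diag}(P_1,P_2,P_3),\qquad M=\rho\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&3\end{bmatrix},$$
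so that $M$ represents $\rho\mathcal L$ on these states.

*Step 1: the limit $\delta\to0$.* For each agent, write $u(l)=Kx+(D-K)\theta_l$, where $x$ is its current state. In the variables $(x,\theta,z)$, one has $x(l)=x+O(\delta)$ and $s_l=(D-K)(\theta_l-z+O(\delta))$. Use $J=P|x-z|^2+\Sigma\sum_l|s_l|^2$ and $KB=O(\delta)$. Up to linear terms of order $\delta$, the reset iteration is

$$\begin{aligned}
z^{j+1}&=z^j-g\Big[H(z^j-x)+M\Big(z^j+\sum_{l=1}^jz^l\Big)\Big],\\
\theta_l^{j+1}&=\theta_l^j-2g(\theta_l^j-z^j).
\end{aligned} \tag{15}$$

To the same order, the shift is $\theta_l^+=\theta_{l+1}^q$ for $l<\mathcal T-1$, and $\theta_{\mathcal T-1}^+=z^+=z^q$. The plant satisfies exactly
$$x_i^+=x_i-(1-F_i)(x_i-\theta^q_{0,i}).$$

This has the form of Lemma 2, with $h=\delta$ and slow variable $x$. The limiting fast block is block triangular, and its $\theta$ block is nilpotent. Its $z$ block is the polynomial
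$$I-gq(H+cM)+O(g^2),\qquad c=\frac{q+1}2.$$
Apart from finitely many $g$, the fast variables therefore have a unique fixed point for each $x$.

At that point, $\theta_0^q$ is a linear function of $x$. Its matrix is real, rational in $g$ and independent of the $\varphi_i$. Step 2 shows that this matrix is invertible for small $g$. Denote its inverse by $\Xi(g)$. The reduced matrix is

$$-\operatorname{diag}(\varphi_1,\varphi_2,\varphi_3)\,(I-\Xi^{-1}). \tag{16}$$

*Step 2: expansion of $\Xi$.* For a sequence $f=(f^0,\dots,f^{q-1})$, let $\langle f\rangle$ be its mean, and define
$$(\mathcal Sf)^j=f^j+\sum_{l=1}^jf^l,\qquad(\mathcal If)^j=-\sum_{l<j}\big(f^l-\langle f\rangle\big).$$
At the fixed point, write $z=z^0=z^q$ and $f=(H+M\mathcal S)(z^j)_j$. Then (15) gives $Hx=\langle f\rangle$ and $z^j=z+g(\mathcal If)^j$.

For the constant sequence $1$, one has $\mathcal I1=0$, and $\eta:=\mathcal{IS}1$ has entries $\eta^j=j(q-j)/2$. Successive substitution yields
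$$z^j=\Big[I+g\eta^jM+g^2\big((\mathcal I\eta)^jHM+(\mathcal{IS}\eta)^jM^2\big)+O(g^3)\Big]z.$$
The second line of (15) and the shift then give $\theta_0^q=[I+g^2c'M+O(g^3)]z$ for a scalar $c'$. Consequently,

$$H\Xi=H+cM+g(aHM+bM^2)+g^2(b'HM^2+\mathcal R)+O(g^3), \tag{17}$$

where $a=\langle\eta\rangle$, $b=\langle\mathcal S\eta\rangle$ and $b'=\langle\mathcal{IS}\eta\rangle$. The matrix $\mathcal R$ is a linear combination of $HM$, $H^2M$, $M^2$, $MHM$ and $M^3$. Since $M_{13}=0$, it satisfies $\mathcal R_{13}=\mathcal R_{31}$.

To evaluate the coefficients, use $\langle\mathcal If\rangle=\langle(j-\frac{q-1}2)f^j\rangle$ and the symmetry of $\eta$ about $q/2$. Together with $\langle\eta^2\rangle=(q^4-1)/120$, where the square is entrywise, these give
$$a=\frac{q^2-1}{12},\qquad b=\frac{q+2}2\,a,\qquad b'=\frac a2+\langle\eta^2\rangle=\frac{q^2+6}{10}\,a.$$

*Step 3: a nonzero cycle defect.* Put $X=H\Xi$. From (17),
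$$\frac{X_{12}X_{23}}{X_{21}X_{32}}=1+2g\frac ac(P_1-P_3)+O(g^2),\qquad\frac{X_{31}}{X_{13}}=1+2g\frac{b'}b(P_3-P_1)+O(g^2).$$
For every $q\ge2$,
$$\frac{b'}b-\frac ac=\frac{q^2-5q+46}{30(q+2)}>0.$$
Since $P_1\ne P_3$, the product of the two ratios is not identically $1$. The rational function
$$\mathcal D(g)=\Xi_{12}\Xi_{23}\Xi_{31}-\Xi_{21}\Xi_{32}\Xi_{13}$$
is therefore not identically zero. This is the defect in Kolmogorov's cycle criterion for reversibility [16]. Exclude finitely many $g$, so that $\Xi$ is defined and invertible and $\mathcal D\ne0$.

*Step 4: choice of the agents.* For a real skew-symmetric $3\times3$ matrix $\Omega$, consider the equations
$$\sum_l\Xi_{il}\Omega_{il}=-1,\qquad i=1,2,3.$$
Their determinant in the unknowns $(\Omega_{12},\Omega_{23},\Omega_{31})$ is $\mathcal D$, so they have a solution. Every such $\Omega$ has rank at most $2$. Hence there is $\theta\in\mathbb C^3$ with $\Omega_{il}=\operatorname{Im}(\bar\theta_i\theta_l)$.

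Put $x=\Xi\theta$. Then $\operatorname{Im}(\bar\theta_ix_i)=-1$, and in particular $x_i\ne\theta_i$. Define
$$\varphi_i=-\frac{s\,x_i}{x_i-\theta_i}.$$
At $s=\mathrm i$, one has $\operatorname{Re}\varphi_i=|x_i-\theta_i|^{-2}>0$. Choose $s$ near $\mathrm i$ with $\operatorname{Re}s>0$, so that all three real parts remain positive.

By construction, $x$ is an eigenvector of (16) with eigenvalue $s$. Lemma 2 gives linear instability for all sufficiently small $\delta$, and Lemma 3 gives the rotating wave. Assumption 1 holds by Definition 1 and (6). ∎

## References

[1] N. Bai, T. Liu, Q. Wang and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

[2] S. Jia, N. Bai, D. Shi and L. Shi, "Distributed robust model predictive control for optimal consensus of unknown multiagent systems with event-triggered communication," arXiv:2611.07383, 2026.

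[3] T. Keviczky and K. H. Johansson, "A study on distributed model predictive consensus," arXiv:0802.4450, 2008.

[4] P. Giselsson and A. Rantzer, "On feasibility, stability and performance in distributed model predictive control," arXiv:1302.1974, 2013.

[5] D. Liao-McPherson, M. Nicotra and I. Kolmanovsky, "Time distributed optimization for model predictive control: Stability, robustness, and constraint satisfaction," arXiv:1903.02605, 2019.

[6] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, N. Pelzmann, J. Lygeros and F. Dörfler, "Stability and robustness of distributed suboptimal model predictive control," arXiv:2211.07341, 2022.

[7] G. Stomberg, A. Engelmann, M. Diehl and T. Faulwasser, "Decentralized real-time iterations for distributed NMPC," arXiv:2401.14898, 2024.

[8] Y. Chen, F. Bullo and E. Dall'Anese, "Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC," arXiv:2505.18336, 2025.

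[9] G. Stomberg, M. Raetsch, A. Engelmann and T. Faulwasser, "Large problems are not necessarily hard: A case study on distributed NMPC paying off," arXiv:2411.05627, 2024.

[10] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023.

[11] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, 1999.

[12] M. Hirche, P. N. Köhler, M. A. Müller and F. Allgöwer, "Distributed model predictive control for consensus of constrained heterogeneous linear systems," *Proc. IEEE CDC*, 2020.

[13] M. Köhler, M. A. Müller and F. Allgöwer, "Distributed MPC for self-organized cooperation of multiagent systems," arXiv:2210.10128, 2022.

[14] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

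[15] J. Ize and A. Vignoli, *Equivariant Degree Theory*. De Gruyter, 2003.

[16] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.
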